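# Statistical Guarantees and Spurious Minima for Shallow Neural Networks: The Ge–Lee–Ma Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Lee, and Ma proposed fitting a shallow ReLU teacher by least squares with a student of the same width whose activation keeps only the second and fourth Hermite components of ReLU. They conjectured that this objective has no spurious local minima under mild assumptions on the teacher. We prove the conjecture for orthonormal teachers and their small perturbations, at every width, when the student's output weights are positive. The guarantee extends to approximate second-order stationary points of the empirical risk. We then disprove the conjecture for teachers in general position: spurious local minima exist on open sets of arbitrarily well-conditioned teachers, and with high probability for random teachers whose width is a small fraction of the dimension. Our technique also shows that a linear skip connection removes all spurious local minima of ReLU networks of exact width with an orthonormal teacher.

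## 1 Introduction

Local optimization of least squares can fail even when student and teacher have the same architecture. For shallow ReLU networks, this happens already for Gaussian inputs and orthonormal teachers (Safran & Shamir, 2018).

Ge, Lee, and Ma (2018, Section 2.1) observed that the failure disappears in experiments when the student's activation is cut down to its Hermite components of degrees two and four. The risk then becomes a joint decomposition loss for a matrix and a fourth-order tensor. They conjectured that this loss has no spurious local minima under mild assumptions on the teacher, such as general position. Their own guarantees concern a different, specially designed objective.

Our approach has parallels with the strategy of Taheri, Xie, and Lederer (2025). They test stationarity along a direction that points to the target, shift scale between the layers to control curvature, and pass to finite samples through uniform bounds on derivatives. We use a variant of the first idea, but none of their theorems.

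Shifting scale turns the matrix part of the loss into a matrix factorization, which forces second-order stationary points to be well conditioned. A direction that points one neuron to its target then produces negative curvature. The same rescaling also reveals the obstruction for other teachers: a student that is approximately a *reflection* of the teacher can be trapped.

**Paper contribution** We make three contributions.

1. We prove the conjecture at and near orthonormal teachers, with polynomial tolerances and sample sizes (Theorems 1 and 2).
2. We show that ReLU networks of exact width with a linear skip connection have no spurious local minima for orthonormal teachers (Theorem 3).
3. We disprove the conjecture for teachers in general position, for well-conditioned teachers, and for random teachers (Theorem 4).

**Paper outline** Sections 2 and 3 state the guarantees, and Section 4 the counterexamples. Section 5 reviews related work, Section 6 presents the technical results, and Section 7 concludes. All proofs are in the Appendix.

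**Notations** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_3$ for the $\ell_3$-norm. The rows of $U$ are $u_i$, and its entries are $u_{ij}$. Scalar functions act on matrices entrywise. The letter $C$ denotes absolute constants that may change from line to line.

## 2 Statistical guarantees for shallow Hermite networks

**Assumption 1 (Model Assumptions).** The data are $n$ independent copies of $(x,y)$, where $x\sim\mathcal N(0,I_d)$ and
$$y=\sum_{j=1}^m a_j^*\operatorname{relu}(u_j^*\cdot x)+\text{noise}.$$
Here $m\le d$, $a_j^*>0$, and $|u_j^*|=1$. The noise is centered, is independent of $x$, and has a finite fourth moment.

We call the teacher *orthonormal* if the $u_j^*$ are orthonormal and $a^*=\mathbf 1$.

Let $\mathrm h_2,\mathrm h_4$ be the normalized Hermite polynomials. The student of Ge, Lee, and Ma is
$$f_{a,U}(x)=\sum_{i=1}^m a_i\gamma(u_i\cdot x),\qquad \gamma=\frac{\mathrm h_2}{\sqrt{4\pi}}-\frac{\mathrm h_4}{\sqrt{48\pi}},\qquad |u_i|=1.$$
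Set $\operatorname{risk}[a,U]=\mathbb E(y-f_{a,U}(x))^2$, and let $\operatorname{risk}_X$ be its empirical version. By Hermite orthogonality, $\operatorname{risk}[a,U]-\operatorname{risk}[a^*,U^*]=L/\pi$, where
$$L=\frac14\Big|\sum_i a_iu_i^{\otimes2}-\sum_ja_j^*(u_j^*)^{\otimes2}\Big|^2+\frac1{48}\Big|\sum_i a_iu_i^{\otimes4}-\sum_ja_j^*(u_j^*)^{\otimes4}\Big|^2.\tag{1}$$
A local minimum is *spurious* if it is not global. A *copy* of the teacher arises by permuting its neurons and changing the signs of some $u_j^*$.

Theorems 1, 2, and 4 hold for both *trained* output weights, $a\in(0,\infty)^m$, and *frozen* output weights, $a=a^*=\mathbf 1$. Positivity is necessary, because a negative output weight creates a trivial obstruction (Example 1 in the Appendix).

A point is *$\tau$-stationary* if its Riemannian gradient has norm at most $\tau$ and its Riemannian Hessian has no eigenvalue below $-\tau$. Fix any $K\ge1$ and put $\Lambda=2mK$. A point is *reasonable* if $1/K\le a_i\le K$ for all $i$. With frozen weights, every point is reasonable.

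**Theorem 1 (Guarantees for Stationary Points of the Population Risk).** There is an absolute constant $C_0$ with the following property. Suppose that Assumption 1 holds and that the teacher is within distance $\Lambda^{-C_0}$ of an orthonormal teacher. Then every reasonable $\tau$-stationary point of $\operatorname{risk}$ with $\tau\le\Lambda^{-C_0}$ is within distance $C_0\tau$ of a copy of the teacher.

In particular, for an orthonormal teacher, every critical point with positive output weights is either a global minimum or a strict saddle.

The last statement follows because $K$ is arbitrary. The tolerances do not depend on $d$. The theorem therefore also covers, with high probability, uniformly random teacher directions with $a^*=\mathbf 1$ once $d$ exceeds a polynomial in $\Lambda$.

For finite samples, put $\nu^4=\mathbb E(y-f_{a^*,U^*}(x))^4$.

**Theorem 2 (Statistical Guarantees for Approximate Stationary Points).** Suppose that the teacher is as in Theorem 1, that $\epsilon\in(0,1)$, and that $n\ge\Lambda^{C_0}d^8(1+\nu^2)/\epsilon$. With probability at least $1-\epsilon$, every reasonable $\tau$-stationary point $(a,U)$ of $\operatorname{risk}_X$ with $\tau\le\Lambda^{-C_0}$ satisfies
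$$\operatorname{risk}[a,U]\le\operatorname{risk}[a^*,U^*]+C\Big(\frac{\nu^2md}{\epsilon n}+\tau^2\Big).$$
The last summand also bounds its squared distance to a copy of the teacher.

All of these points thus attain the parametric rate, however they were initialized or computed. We have not optimized the lower bound on $n$.

## 3 Guarantees for shallow ReLU networks

We now consider ReLU students with a linear skip connection:
$$\operatorname{risk}_{\rm skip}[W,w_0]=\mathbb E\Big(y-w_0\cdot x-\sum_{i=1}^m\operatorname{relu}(w_i\cdot x)\Big)^2,\qquad W\in\mathbb R^{m\times d},\ w_0\in\mathbb R^d.$$

**Theorem 3 (Guarantees for ReLU Networks with a Skip Connection).** Under Assumption 1 with an orthonormal teacher, every local minimum of $\operatorname{risk}_{\rm skip}$ is global.

Fixing $w_0=0$ gives the objective for which Safran and Shamir (2018) exhibit spurious local minima. At exact width, one linear unit removes all of them.

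## 4 Spurious local minima for nearly orthonormal teachers

We return to the Hermite student and consider sequences of teachers with $m\to\infty$. Let $\eta_0>0$ be a sufficiently small absolute constant.

**Assumption 2 (Delocalized Spectral Edge).** We have $a^*=\mathbf 1$, and the Gram matrix $G=U^*U^{*\top}$ satisfies:

1. $\|G-I\|\le\eta_0$ and $\max_{j\ne k}|G_{jk}|=o(1)$.
2. For some $C_1$ independent of $m$, uniformly over unit vectors $v$,
$$\|v\|_3^2\le C_1\big(v^\top Gv-\lambda_{\min}(G)\big)+o(1).$$

**Theorem 4 (Spurious Local Minima).** Under Assumptions 1 and 2, for all large $m$, the risk has a local minimum with positive output weights and excess risk at least $0.09$. The same holds for all teachers in an open neighborhood of the given one. Assumption 2 is satisfied

- (a) when $G_{jk}=-\eta/(m-1)$ for $j\ne k$, with any fixed $\eta\in(0,\eta_0]$ and any $d\ge m$;
- (b) with probability tending to one, when the $u_j^*$ are independent and uniform on the sphere and $m/d\to\alpha\in(0,\eta_0^2/16]$.

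Since $\eta$ is arbitrary and the neighborhoods are open, the conjecture fails even if one assumes general position together with any fixed bound larger than one on the condition number.

The spurious student is approximately the teacher reflected along a unit vector $v$ and shrunk in that direction. For an orthonormal teacher, $v$ can turn toward a single neuron, where a reflection is a harmless sign change. A slight anisotropy instead holds $v$ near the bottom of the spectrum of $G$, where all unit vectors are spread out.

## 5 Related literature

Ge et al. (2015) and Ge, Lee, and Ma (2018) prove benign landscapes for specially designed objectives. Soltanolkotabi et al. (2019) treat least squares with quadratic activations, where individual neurons are not identifiable. Wang et al. (2020) construct spurious minima for overparameterized tensor decomposition. We know of no earlier proof or refutation of the conjecture.

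For ReLU networks without a skip connection, Arjevani and Field (2021), Safran et al. (2021), and Huang et al. (2026) study the spurious minima for orthonormal teachers. With a skip connection, Zhou et al. (2021) prove convergence from points of small loss. The closest global result is due to Zimmermann et al. (2026). They exclude spurious minima for positive teachers whose neurons span at most two dimensions, allowing wider students. Theorem 3 covers orthonormal teachers of every rank. They also show that local minima lie in the teacher's span; Step 1 of our proof of Proposition 1 is a quantitative version of that fact at exact width.

Jin (2026) proves that signed permutations are the only local maximizers of the entrywise $\ell_4$-norm on the orthogonal group. We take from that work the idea of testing a rank-two direction at a largest entry. Our students need not be orthogonal, and their neurons interact. We handle this with a conditioning bound and a direction built from the dual basis.

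The parametrization $a_i=|w_i|^2$ appears in Li et al. (2020). Testing along a smallest singular vector is standard in matrix factorization (Ge et al., 2017), and so is transferring a landscape to finite samples (Mei et al., 2018).

## 6 Technical results

**Additional notations** Put $b=\pi/2-1$ and $t_{il}=u_i\cdot u_l$. We treat two kernels at once:
$$\kappa_H(t)=\frac{t^2}2+\frac{t^4}{24},\qquad \kappa_R(t)=\sqrt{1-t^2}+t\arcsin t-1.$$
For $\kappa\in\{\kappa_H,\kappa_R\}$, define
$$L_\kappa(a,U)=\frac12\sum_{i,l}a_ia_l\kappa(t_{il})-\sum_i\sum_{j\le m}a_i\kappa(u_{ij})+\frac m2\kappa(1).$$
For $\kappa_H$, this is (1) with the orthonormal teacher $u_j^*=e_j$. We also set
$$\phi=\kappa-\frac{t^2}2,\qquad\psi=\frac{\phi'}t,\qquad\chi=\phi''-\psi,\qquad\omega=\psi-\frac{\phi}{bt^2}.$$
We write $Q(H)$ for the Hessian of $L_\kappa(a,\cdot)$ in a direction $H$ with rows $h_i\perp u_i$.

**Proposition 1 (Stationary Points of the First Layer).** There is an absolute constant $C$ such that the following holds for $0<\delta\le\Lambda^{-C}$ and $\tau\le\delta^C$. Suppose that $a$ is reasonable, that $U$ is $\tau$-stationary for $L_\kappa(a,\cdot)$, and that for some $D\ge0$,
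$$\frac{\partial L_\kappa}{\partial a_l}\ge D-\tau,\qquad a_l\le1+\frac Db+\tau\qquad\text{for all }l.\tag{2}$$
Then, after permuting the rows and changing their signs, $|u_i-e_i|^2\le3\delta$ for all $i$.

The proof reduces to the *square setting*: the hypotheses of Proposition 1 hold, $d=m$, and $U$ is invertible with no entry equal to $\pm1$. In this setting, let $W$ have the rescaled rows $\sqrt{a_i}\,u_i$, and let $\sigma$ be its smallest singular value. Put $\mu_l=\max_j|u_{lj}|$, and call row $l$ *matched* if $1-\mu_l^2<\delta$.

**Lemma 1 (Conditioning of the Rescaled Network).** In the square setting, $\sigma^2>0.11$. If there are unmatched rows and $\mu$ is the largest $\mu_l$ among them, then
$$\sigma^2\ge\min\Big\{\frac15,\ \frac{0.78-\omega(\mu)}3\Big\}.$$

**Lemma 2 (Hessian Behavior at a Largest Entry).** In the square setting, suppose that $u_{ij}=\mu_i$. Put $z=U^{-1}e_i$ and $s=\sum_{l\ne i}a_l\psi(u_{lj})u_{lj}^2$. The direction
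$$h_i=e_j-\mu_iu_i,\qquad h_l=-u_{lj}z\quad(l\ne i)$$
satisfies
$$\frac{Q(H)}{a_i}\le-\chi(\mu_i)(1-\mu_i^2)^2+\mu_i^2\sum_{l\ne i}a_l\chi(t_{il})t_{il}^2+\big(|z|^2-3z_j^2\big)\frac s{a_i}+\Lambda^C\tau.\tag{3}$$

This direction moves neuron $i$ toward its target. To first order, it preserves all angles among the other neurons.

**Lemma 3 (Empirical Processes).** Under Assumption 1 with $\max_ja_j^*\le2$, the following holds with probability at least $1-\epsilon$. On $\{0<a_i\le2K\}$, the gradients and Hessians of $\operatorname{risk}_X$ and $\operatorname{risk}$ differ by at most $\Lambda^Cd^4(1+\nu)/\sqrt{\epsilon n}$. Moreover, $|\nabla\operatorname{risk}_X|^2\le C\nu^2md/(\epsilon n)$ at every copy of the teacher.

## 7 Discussion

The conjecture leaves its assumptions on the teacher unspecified. We have shown that its conclusion holds at and near orthonormal teachers, and that neither general position, good conditioning, nor randomness suffices. For random teachers, the reasonable stationary points are benign when $d$ is a large polynomial in $\Lambda$, while spurious minima exist when $d$ is a large multiple of $m$.

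We do not locate the transition between these regimes, and we do not treat orthogonal teachers with very unequal output weights. Theorem 4 also does not say that gradient descent from a random start reaches the spurious minima, so it is compatible with the experiments behind the conjecture.

## References

- Y. Arjevani and M. Field. Analytic study of families of spurious minima in two-layer ReLU neural networks. *NeurIPS*, 2021.
- Z. Bai and Y. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.*, 1993.
- Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015.
- R. Ge, C. Jin, and Y. Zheng. No spurious local minima in nonconvex low rank problems. *ICML*, 2017.
- R. Ge, J. Lee, and T. Ma. Learning one-hidden-layer neural networks with landscape design. *ICLR*, 2018. arXiv:1711.00501.
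- J. Huang, B. Loureiro, and S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412, 2026.
- D. Jin. Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431, 2026.
- Y. Li, T. Ma, and H. Zhang. Learning over-parametrized two-layer neural networks beyond NTK. *COLT*, 2020.
- V. Marchenko and L. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sbornik*, 1967.
- S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 2018.
- I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.
- I. Safran, G. Yehudai, and O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. *COLT*, 2021.
- M. Soltanolkotabi, A. Javanmard, and J. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. *IEEE Trans. Inf. Theory*, 2019.
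- M. Taheri, F. Xie, and J. Lederer. Statistical guarantees for approximate stationary points of shallow neural networks. *TMLR*, 2025. arXiv:2205.04491.
- X. Wang, C. Wu, J. Lee, T. Ma, and R. Ge. Beyond lazy training for over-parameterized tensor decomposition. *NeurIPS*, 2020.
- M. Zhou, R. Ge, and C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. *COLT*, 2021.
- J. Zimmermann, M. Grillo, A. Balakin, and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

## A Appendix: Example and auxiliary results

**Example 1 (Negative Output Weights).** Take an orthonormal teacher with $m\ge2$. Set $u_1=u_2=u_1^*$ and $(a_1,a_2)=(-1,2)$, and copy the remaining neurons. Both norms in (1) equal one. At all nearby points, the square flattenings of the student's two tensors have at most $m-1$ positive eigenvalues. The teacher's flattenings are projections of rank $m$, so Weyl's inequality keeps both norms at least one. The point is therefore a spurious local minimum.

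**Lemma 4 (Kernels).** For both kernels:

(a) The functions $\phi'',\psi,\chi,\omega$ are power series in $t^2$ with nonnegative coefficients and no constant term. Moreover,
$$\frac{t^2}2\le\kappa\le\min\Big\{\kappa(1)t^2,\frac{t\kappa'}2\Big\},\qquad\kappa(1)\le b,\qquad\frac{t^2}6\le\psi\le b,\qquad\chi\ge2\psi,$$
$$\omega\le\frac1{2b}-1+b<0.447,\qquad\max\{6\psi,3\chi,2\phi''\}\le\frac{t^2}{1-t^2},\qquad\phi''\sqrt{1-t^2}\le t^2.$$

(b) For $t\in[0,1]$, we have $t\psi(t)\sqrt{1-t^2}\le0.098$ and $\psi(t)\sqrt{1-t^2}\le0.1215\,t$.

(c) On $\{0<a_i\le2K\}$, the gradient and Hessian of $L_\kappa$ are bounded and Lipschitz with constant $\Lambda^C$. The same holds for (1), jointly in the student and the teacher.

Let $A=\operatorname{diag}(a)$, and let $P$ project onto the first $m$ coordinates. Define
$$c_i=\sum_{l\ne i}a_l\kappa'(t_{il})t_{il},\qquad q_i=\sum_j\psi(u_{ij})u_{ij}^2,\qquad\beta_i=\sum_la_lt_{il}^2,\qquad\varepsilon_i=|\phi'(u_i)-q_iu_i|.$$
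Along geodesics with velocities $h_i$, we have
$$\dot t_{il}=h_i\cdot u_l+h_l\cdot u_i,\qquad\ddot t_{il}=2h_i\cdot h_l-t_{il}(|h_i|^2+|h_l|^2).$$

**Lemma 5 (Derivatives).** It holds that
$$\frac{\partial L_\kappa}{\partial a_l}=\sum_ka_k\kappa(t_{lk})-\sum_{j\le m}\kappa(u_{lj})\ge\kappa(1)(a_l-1).\tag{4}$$
Let $\bar M$ have off-diagonal entries $a_ia_l\kappa'(t_{il})$ and diagonal entries $a_i(\sum_{j\le m}\kappa'(u_{ij})u_{ij}-c_i)$. If $U$ has rank $m$ and no entry $\pm1$, then $\nabla_UL_\kappa=\bar MU-A\kappa'(U)P$ and
$$Q(H)=\operatorname{tr}(H^\top\bar MH)+\sum_{i<l}a_ia_l\kappa''(t_{il})\dot t_{il}^2-\sum_i\sum_{j\le m}a_i\kappa''(u_{ij})h_{ij}^2.\tag{5}$$
If $d=m$, then $M=\bar M-A$ has diagonal $a_i(q_i-c_i)$, and $\nabla_UL_\kappa=MU-A\phi'(U)$. Formula (5) then holds with $M$ in the first term and $\phi''$ in the last. Equivalently,
$$Q(H)=\sum_{i<l}a_ia_l\big[\kappa''(t_{il})\dot t_{il}^2+\kappa'(t_{il})\ddot t_{il}\big]+\sum_ia_i\Big[q_i|h_i|^2-\sum_j\phi''(u_{ij})h_{ij}^2\Big].\tag{6}$$

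*Convention.* In the square setting, we suppress additive errors of size $\Lambda^C\tau$. They enter only through (2), through $Q(H)\ge-\tau|H|^2$, and through the gradient equation
$$MU=A\phi'(U).\tag{7}$$
By the choice of the exponent in Proposition 1, they are smaller than any prescribed power of $\delta/\Lambda$. The rounded constants below leave room for them.

**Lemma 6 (First-Order Bounds).** In the square setting, for every $l$,
$$\varepsilon_l\le\min\Big\{0.1,\ 0.122\mu_l^2,\ \psi(\mu_l)\sqrt{1-\mu_l^2}\Big\},\tag{8}$$
$$\sum_{k\ne l}a_kt_{lk}^2\le c_l,\qquad\sigma^2c_l\le\varepsilon_l^2,\qquad\sigma^2|U^{-1}e_l-u_l|\le\varepsilon_l,\tag{9}$$
$$a_l\ge\frac Db+\frac{1-c_l}{2b},\qquad\beta_l\ge\frac1{2b}>0.8759,\qquad\beta_l-q_l\ge\frac1{2b}-\omega(\mu_l)\ge1-b.\tag{10}$$
If $v$ is a unit vector with $|Wv|=\sigma$ and $n_k=u_k\cdot v$, then also
$$\sum_{k\ne l}a_k|t_{lk}|\,|n_k-t_{lk}n_l|\le\varepsilon_l.\tag{11}$$

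## B Appendix: Proofs of the guarantees

### B.1 Proof of Theorems 1 and 2

Rotate the inputs so that the nearby orthonormal teacher has rows $e_j$. Let $F$ be $\pi\operatorname{risk}$ or $\pi\operatorname{risk}_X$. By Lemmas 3 and 4(c), a large $C_0$ makes the first two derivatives of $F-L_{\kappa_H}$ smaller than any prescribed power of $1/\Lambda$.

*Step 1: local curvature.* At a copy of the orthonormal teacher, both residuals in (1) vanish. In a direction $(\dot a,H)$, the fourth-order term contributes $(|\dot a|^2+4|H|^2)/24$ to the Hessian. The second-order term contributes between $0$ and $C(|\dot a|^2+|H|^2)$. Hence the Hessians of $F$ and $\pi\operatorname{risk}$ lie between $I/48$ and $CI$ on balls of radius $\Lambda^{-C}$ around these copies. Each ball contains a copy $\theta^*$ of the true teacher.

*Step 2: localization.* A reasonable $\tau$-stationary point $\theta=(a,U)$ is $\tau'$-stationary for $L_{\kappa_H}$, where $\tau'$ is smaller than any prescribed power of $1/\Lambda$.

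Condition (2) holds with $D=0$ and tolerance $2\tau'$. For trained weights, this follows from $|\partial L_{\kappa_H}/\partial a_l|\le\tau'$ and (4). For frozen weights, it follows from (4) and $a_l=1$.

Proposition 1 now gives $|u_i-e_i|^2\le3\delta$, up to symmetry. When all $u_i=e_i$, (4) is an equality. Lemma 4(c) thus gives $|a-\mathbf 1|\le\Lambda^C(\sqrt\delta+\tau')$. Choosing first $\delta$ and then $C_0$ places $\theta$ in one of the balls of Step 1.

*Step 3: conclusion.* Strong convexity along the geodesic from $\theta^*$ to $\theta$ gives
$$|\theta-\theta^*|\le C\big(\tau+|\nabla F(\theta^*)|\big).$$
The excess risk is at most $C|\theta-\theta^*|^2$. The gradient at $\theta^*$ vanishes for the population risk and is bounded by Lemma 3 for the empirical risk. ∎

### B.2 Proof of Theorem 3

Take $u_j^*=e_j$, write $w_i=a_iu_i$ with $a_i=|w_i|$, and put $D=m-\sum_ia_i$. We use $\operatorname{relu}(t)=(t+|t|)/2$ and the formula
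$$\mathbb E|u\cdot x||u'\cdot x|=\frac2\pi\big(\kappa_R(u\cdot u')+1\big)$$
for unit vectors (Cho & Saul, 2009). The excess risk equals
$$\Big|w_0+\frac12\sum_{i=1}^m(w_i-e_i)\Big|^2+\frac1\pi\Big(L_{\kappa_R}+\frac{D^2}2\Big).$$
Since $w_0$ is free, a local minimum annihilates the first term and locally minimizes the second.

Put $g(u)=\sum_ka_k\kappa_R(u\cdot u_k)-\sum_{j\le m}\kappa_R(u\cdot e_j)-D$. Varying $a_l$ gives $g(u_l)=0$ whenever $a_l>0$.

If some $w_i=0$, moving it in an arbitrary direction shows that $g\ge0$ on the sphere. Then
$$2L_{\kappa_R}+D^2=\sum_la_lg(u_l)-\sum_{j\le m}g(e_j)\le0,$$
so the point is a global minimum.

Otherwise, $\partial L_{\kappa_R}/\partial a_l=D$ for all $l$, and (4) gives $D\ge b(a_l-1)$. Summing yields $mD\ge-bD$, so $D\ge0$ and (2) holds with $\tau=0$. Proposition 1 with $\delta\to0$ gives $u_i=e_i$, up to symmetry. Now (4) is an equality, which forces $D=0$ and $a=\mathbf 1$. ∎

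### B.3 Proof of Proposition 1

*Step 1: reduction to the square setting.* We may assume that $\tau>0$. By Lemma 4(c), arbitrarily small perturbations of $U$ at most double $\tau$. We may therefore assume that $U$ has rank $m$ and no entry $\pm1$; the case $m=d=1$ is trivial.

Suppose that $d>m$. Let $\varrho=\|U(I-P)\|$, with unit left singular vector $\xi$. The gradient condition gives $|\bar MU(I-P)|\le\tau$, so $\varrho\,\xi^\top\bar M\xi\le\tau$.

Let $P_U$ project onto the row space of $U$. Since $P$ and $P_U$ have equal rank,
$$\|P(I-P_U)\|=\|P_U(I-P)\|\ge\varrho/\sqrt m.$$
Thus some unit $v\in\ker U$ has $|Pv|^2\ge\varrho^2/m$. For $H=\xi v^\top$, all $\dot t_{il}$ vanish. By (5) and $\kappa''\ge1$,
$$-\tau\le\xi^\top\bar M\xi-\frac{\varrho^2}{mK}.$$
Hence $\varrho^3\le\Lambda^C\tau$. Project the rows by $P$ and normalize them. This moves $U$ by at most $\Lambda^C\tau^{1/3}$ and preserves the hypotheses with a tolerance of that size. After enlarging the exponent in the proposition and perturbing once more, we are in the square setting.

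*Step 2: choice of an entry.* Lemma 1 and (8)–(10) give
$$c_l\le0.091,\qquad a_l\ge0.795,\qquad t_{lk}^2\le0.115\quad(l\ne k).\tag{12}$$
If all rows are matched, (12) shows that their largest entries lie in distinct columns, and we are done.

Otherwise, choose an unmatched row $i$ with the largest $\mu_i$. After a sign change, $\mu:=\mu_i=u_{ij}$ for some $j$. Write
$$\mu=\sin\theta,\qquad p=\mu^2\ge1/m,\qquad Z=1-p\ge\delta.$$

We claim that $|u_{lj}|\le\mu$ for all $l$. This is clear for unmatched rows. A matched row whose largest entry lies in another column has $u_{lj}^2<\delta\le p$. A matched row whose largest entry lies in column $j$ would have $|t_{il}|\ge m^{-1/2}-\sqrt{2\delta}$. This contradicts $a_it_{il}^2\le c_l\le\delta/0.11$, which follows from (8) and (9).

We now apply Lemma 2. Put $\zeta=z-u_i$, so that $\zeta\perp u_i$, and write the right-hand side of (3) as $-\chi(\mu)Z^2+T_1+T_2$.

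*Step 3: the case $\kappa=\kappa_H$, or $\kappa=\kappa_R$ with $\theta\le66^\circ$.* Here $\psi(\mu)\le0.261$ and $\omega(\mu)\le0.18$. Lemma 1 gives $\sigma^2\ge1/5$, so Lemma 6 yields, for all $l\ne k$,
$$c_l\le0.05,\qquad a_l\ge0.83+D/b,\qquad t_{lk}^2\le0.061,\qquad|\zeta|\le0.61p.$$

For $T_1$, note that $t_{il}^2\le5(0.122p)^2/0.83\le p$. Lemma 4(a) therefore gives $p\chi(t_{il})\le\chi(\mu)t_{il}^2$. Since $c_i\le5\psi(\mu)^2Z$,
$$T_1\le\chi(\mu)\frac{c_i^2}{0.83}\le0.15\,\chi(\mu)Z^2.$$

For $T_2$, put $X=\sum_la_lu_{lj}^2$. Taking the inner product of column $j$ of (7) with column $j$ of $U$ gives
$$\Big|\sum_la_lu_{lj}u_l\Big|^2=\sum_la_lu_{lj}^2\big(a_l+c_l+\psi(u_{lj})-q_l\big)-\sum_{l\ne k}a_la_k\phi'(t_{lk})u_{lj}u_{kj}.$$
The left-hand side is at least $X^2$. By Lemma 4(b),
$$\psi(u_{lj})-q_l\le(1-u_{lj}^2)\psi(u_{lj})\le0.061.$$
Also $|\phi'(t_{lk})|\le t_{lk}^2/20$, so the last sum has absolute value at most $\sum_la_lu_{lj}^2c_l/20$. Together with (2), this gives $X\le1.114+D/b\le1.35a_i$. By the claim in Step 2,
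$$s/a_i\le\psi(\mu)(1.35-p).$$

Next, $z_j\ge\mu-\sqrt Z|\zeta|\ge0.695\mu$, because $\mu\sqrt Z\le1/2$. Thus
$$|z|^2-3z_j^2\le1-1.449p+0.373p^2.$$
On $[0,1]$, we have
$$(1-1.449p+0.373p^2)(1.35-p)\le1.5(1-p)^2.$$
Indeed, the difference is $0.15-0.04385p-0.45255p^2+0.373p^3$, whose minimum, near $p=0.855$, exceeds $0.014$. Since $\chi\ge2\psi$, we obtain $T_2\le0.75\chi(\mu)Z^2$. Altogether,
$$Q(H)/a_i\le-0.1\chi(\mu)Z^2\le-\frac{\delta^2}{30m}.$$

*Step 4: the case $\kappa=\kappa_R$ with $\theta\ge66^\circ$.* The angle between $z$ and $e_j$ is at most $90^\circ-\theta+\arctan(0.1/\sigma^2)$. By Lemma 4(a), (8), (9), and (12),
$$T_1\le\frac{c_i^2}{3\cdot0.885\cdot0.795}\le\frac{\psi(\mu)^4}{2\sigma^4}Z^2.$$
The functions $\psi,\omega,\chi$ are increasing. Evaluating them at the endpoints and using Lemma 1 gives:

| $\theta$ | $\psi(\mu)\le$ | $\omega(\mu)\le$ | $\sigma^2\ge$ | angle $\le$ | $T_1/Z^2\le$ | $\chi(\mu)\ge$ |
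|---|---|---|---|---|---|---|
| 66°–75° | 0.356 | 0.249 | 0.177 | 53.5° | 0.26 | 1.19 |
| 75°–82° | 0.446 | 0.328 | 0.150 | 48.7° | 0.89 | 2.50 |
| 82°–90° | 0.571 | 0.447 | 0.110 | 50.3° | 4.40 | 5.73 |

All angles are below $\arccos(1/\sqrt3)>54.7^\circ$, so $T_2\le0$. Hence $Q(H)/a_i\le-0.9\delta^2$.

In both cases, $|z|^2\le2$ and thus $|H|^2\le2m$. This contradicts $Q(H)\ge-\tau|H|^2$, so all rows are matched. ∎

### B.4 Proof of Lemma 1

We may assume that $\sigma^2\le1/5$. Take a unit vector $v$ with $W^\top Wv=\sigma^2v$, and put $n_l=u_l\cdot v$. Then
$$\sum_la_ln_l^2=\sigma^2,\qquad\sum_ka_kt_{lk}n_k=\sigma^2n_l.\tag{13}$$
In particular, $(\beta_l-\sigma^2)n_l=\sum_{k\ne l}a_kt_{lk}(t_{lk}n_l-n_k)$. By (8), (10), and (11),
$$|n_l|\le\frac{\varepsilon_l}{\beta_l-\sigma^2}\le0.148,\qquad4(\beta_l-\sigma^2)n_l^2\le0.06.\tag{14}$$

*Step 1: the test direction.* Take $h_l=n_l(v-n_lu_l)$, so that $|H|^2\le K\sigma^2$. We have
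$$\dot t_{lk}=2n_ln_k-t_{lk}(n_l^2+n_k^2),\qquad h_l\cdot h_k=n_ln_k(1-n_l^2-n_k^2+t_{lk}n_ln_k).$$
Split $\kappa=t^2/2+\phi$ in the first sum of (6). Since $\dot t_{ll}=\ddot t_{ll}=0$, we can sum over all pairs and use (13). The part $t^2/2$ contributes
$$3\sigma^4-\sum_la_l\beta_ln_l^2+\sum_la_l(2\beta_l-6\sigma^2)n_l^4+2\sum_{l,k}a_la_kt_{lk}^2n_l^2n_k^2.$$
By $2n_l^2n_k^2\le n_l^4+n_k^4$ and (14), this is at most $3\sigma^4+\sum_la_ln_l^2(0.06-\beta_l)$.

For the part $\phi$, use
$$\dot t_{lk}^2\le2n_l^2(n_k-t_{lk}n_l)^2+2n_k^2(n_l-t_{lk}n_k)^2,$$
$$\phi'(t_{lk})\ddot t_{lk}\le|\phi'(t_{lk})|(1-|t_{lk}|)(n_l^2+n_k^2).$$
Its contribution is at most $\sum_la_ln_l^2\vartheta_l$, where
$$\vartheta_l=\sum_{k\ne l}a_k\Big[|\phi'(t_{lk})|(1-|t_{lk}|)+2\phi''(t_{lk})(n_k-t_{lk}n_l)^2\Big].$$
The second sum in (6) is at most $\sum_la_lq_ln_l^2$. With the probability weights $\pi_l=a_ln_l^2/\sigma^2$, second-order stationarity gives
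$$3\sigma^2\ge\sum_l\pi_l(\beta_l-q_l-\vartheta_l)-0.06.\tag{15}$$

*Step 2: a first bound.* Lemma 4(a) gives $|\phi'(t)|(1-|t|)\le t^2/12$ and $\phi''(t)\sqrt{1-t^2}\le|t|$. Also $|n_k-t_{lk}n_l|\le\sqrt{1-t_{lk}^2}$. Hence (11) yields $\vartheta_l\le\beta_l/12+0.2$.

By (10) and $q_l\le b$, we have $\frac{11}{12}\beta_l-q_l\ge\frac{11}{12}-b$. Thus (15) gives $3\sigma^2\ge0.085$, and so $\sigma^2>1/36$.

*Step 3: refinement.* Now Lemma 6 gives $c_l\le0.36$, $a_l\ge0.56$, and $t_{lk}^2\le2/3$ for $l\ne k$. Therefore $\phi''(t_{lk})\le\frac32t_{lk}^2$, and (14) yields
$$\vartheta_l\le\Big(\frac1{12}+3\cdot0.296^2\Big)c_l\le\frac{0.0035}{\sigma^2}.$$
Inserting this and (10) into (15), we find
$$3\sigma^2+\frac{0.0035}{\sigma^2}\ge0.815-\sum_l\pi_l\omega(\mu_l)\ge0.368.$$
The left-hand side is convex in $\sigma^2$ and is below $0.362$ at both $1/36$ and $0.11$. Hence $\sigma^2>0.11$, and then
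$$3\sigma^2\ge0.783-\sum_l\pi_l\omega(\mu_l).$$
For matched rows, (8) and (14) give $\pi_l\le20K\delta$. Together they contribute less than $0.002$ to the sum. The other rows contribute at most $\omega(\mu)$. ∎

### B.5 Proof of Lemma 2

Write $\mu=\mu_i$, $p=\mu^2$, $Z=1-p$, and $\zeta=z-u_i$. We have $u_i\cdot z=1$ and $u_l\cdot z=0$ for $l\ne i$, so $H$ is tangent. Lemma 1 and (8)–(9) give $|z|^2=1+|\zeta|^2\le2$. For $l,k\ne i$,
$$\dot t_{lk}=0,\qquad\dot t_{il}=-\mu t_{il},\qquad h_i\cdot h_l=-u_{lj}\zeta_j,\qquad|h_i|^2=Z.$$

Put $r=\mu(\psi(\mu)-q_i+c_i)$, which is nonnegative because $q_i\le\psi(\mu)$. Column $j$ of (7) gives
$$\sum_{l\ne i}a_l\kappa'(t_{il})u_{lj}=r,\qquad\sum_{l,k\ne i}M_{lk}u_{lj}u_{kj}=s-a_i\mu r.$$
We insert these identities into (5). Using $\kappa''t^2=\kappa't+\chi t^2$ and $\phi''\ge3\psi$, and dropping nonpositive terms, we obtain
$$\frac{Q(H)}{a_i}\le(q_i-c_i)Z+pc_i-r(2\zeta_j+\mu|\zeta|^2+\mu)-\phi''(\mu)Z^2-3p\big(q_i-p\psi(\mu)\big)+T_1+T_2,$$
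where $T_1,T_2$ are the second and third terms of (3).

Since $\zeta_j=\zeta\cdot h_i$, we have $|\zeta|^2\ge\zeta_j^2/Z$. Completing the square gives $-2\zeta_j-\mu|\zeta|^2\le Z/\mu$. The first three terms are therefore at most
$$(q_i-c_i)Z+pc_i+(Z-p)\big(\psi(\mu)-q_i+c_i\big)=Z^2\psi(\mu)+p\big(q_i-p\psi(\mu)\big).$$
Since $q_i\ge p\psi(\mu)$, this proves (3). ∎

### B.6 Proof of Lemma 3

Let $\Phi(x)$ collect the orthonormal Hermite polynomials of degrees two and four; there are at most $2d^4$. Then $f_{a,U}-f_{a^*,U^*}=T(a,U)\cdot\Phi$, where $T$ and its first two derivatives are bounded by $\Lambda^C$. The residual $\xi=y-f_{a^*,U^*}(x)$ satisfies $\mathbb E\xi\Phi=0$. With $\mathbb E_n$ denoting the sample mean,
$$\operatorname{risk}_X-\operatorname{risk}=T^\top(\mathbb E_n\Phi\Phi^\top-I)T-2T\cdot\mathbb E_n\xi\Phi+\text{const}.$$
Gaussian hypercontractivity bounds the $L^4$-norm of a polynomial of degree at most four by nine times its $L^2$-norm. Hence
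$$\mathbb E|\mathbb E_n\Phi\Phi^\top-I|^2\le Cd^8/n,\qquad\mathbb E|\mathbb E_n\xi\Phi|^2\le C\nu^2d^4/n.$$
Likewise, each of the at most $md$ coordinates of $\nabla\operatorname{risk}_X$ at the teacher is centered with variance at most $C\nu^2/n$. The norm of this gradient is the same at all copies. Three applications of Markov's inequality finish the proof. ∎

### B.7 Proof of Lemmas 4–6

*Lemma 4.* We have $\kappa_R''=(1-t^2)^{-1/2}=\sum_k\binom{2k}k4^{-k}t^{2k}$, and $\kappa_H$ is the truncation of $\kappa_R$ at degree four. Part (a) follows by comparing coefficients and evaluating at $t=1$.

For (b), it suffices to treat $\kappa_R$, where $\psi(\sin\theta)=\theta/\sin\theta-1$. On $(0,\pi/2]$, the function $(\theta-\sin\theta)\cos\theta$ has maximum $0.0972\ldots$, near $\theta=1.18$. The function $(\theta-\sin\theta)\cos\theta/\sin^2\theta$ has maximum $0.1210\ldots$, near $\theta=1.015$.

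Part (c) is clear for $\kappa_H$. Near $u=\pm u'$, the function $\kappa_R(u\cdot u')$ is a smooth function plus $|u\mp u'|^3$ times a smooth function. It therefore has a Lipschitz Hessian, with constants independent of $d$. ∎

*Lemma 5.* Differentiate along geodesics, using $\ddot u_i=-|h_i|^2u_i$. The inequality in (4) follows from $0\le\kappa(t)\le\kappa(1)t^2$. ∎

*Lemma 6.* The number $\varepsilon_l^2$ is the variance of $\psi(u_{lj})$ when $j$ is drawn with probability $u_{lj}^2$. This variable lies in $[0,\psi(\mu_l)]$ and takes the upper value with probability at least $\mu_l^2$. Hence $\varepsilon_l\le\psi(\mu_l)/2$, and $\varepsilon_l\le\psi(\mu_l)\mu_l\sqrt{1-\mu_l^2}$ if $\mu_l^2\ge1/2$. If $\mu_l^2\le1/2$, then $\psi(\mu_l)\le2\psi(2^{-1/2})\mu_l^2\le0.222\mu_l^2$. With Lemma 4(b), this proves (8).

Row $l$ of (7) reads $W^\top\xi=\phi'(u_l)-q_lu_l$, where
$$\xi_k=\sqrt{a_k}\,\kappa'(t_{lk})\quad(k\ne l),\qquad\xi_l=-c_l/\sqrt{a_l}.$$
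Thus $\sigma|\xi|\le\varepsilon_l$. Since $t^2\le t\kappa'\le\kappa'^2$, the first two bounds in (9) follow. The third follows from $|W(U^{-1}e_l-u_l)|^2=\sum_{k\ne l}a_kt_{lk}^2$. The left-hand side of (11) is at most $\sum_k|\xi_k|\sqrt{a_k}|n_k|\le\sigma|\xi|$.

Finally, (2) and (4) give
$$\sum_ka_k\kappa(t_{lk})\ge D+\frac12+\sum_j\phi(u_{lj}).$$
The left-hand side is at most $ba_l+c_l/2$, and also at most $b\beta_l$. The second estimate yields $\beta_l-q_l\ge\frac1{2b}-\sum_ju_{lj}^2\omega(u_{lj})$. This proves (10). ∎

## C Appendix: Proof of Theorem 4

We rescale to $w_i=\sqrt{a_i}\,u_i$, a homeomorphic change of coordinates for positive output weights. Put $\Delta=W-U^*$. After a rotation of the inputs, $U^*=SJ$, where $S=G^{1/2}$ and $J=[I_m,0]$.

*Step 1: a matrix model.* Define
$$F(\Delta)=\frac14\big|U^{*\top}\Delta+\Delta^\top U^*+\Delta^\top\Delta\big|^2+\frac{|\Delta|^2}{12}.$$
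We show that, uniformly for $|\Delta|\le3$ and $\max_i|\Delta_i|\le1/2$,
$$|L-F(\Delta)|\le C\sum_i|\Delta_i|^3+o(1).\tag{16}$$

The first terms of (1) and $F$ agree. The second term of (1) is $|\sum_iV_i|^2/48$, where $V_i=\Psi(w_i)-\Psi(u_i^*)$ and $\Psi(w)=w^{\otimes4}/|w|^2$. The differential of $\Psi$ at a unit vector is twice an isometry. Hence $|V_i|^2=4|\Delta_i|^2+O(|\Delta_i|^3)$.

For $i\ne l$, put
$$e_{il}=|\Delta_i\cdot u_l^*|+|\Delta_l\cdot u_i^*|+|\Delta_i||\Delta_l|.$$
We integrate the mixed derivative of $\langle\Psi(w),\Psi(w')\rangle=(w\cdot w')^4/(|w|^2|w'|^2)$ over the two segments from teacher to student. There $|w\cdot w'|\le|G_{il}|+e_{il}$, so
$$|\langle V_i,V_l\rangle|\le C\big(|G_{il}|^3|\Delta_i||\Delta_l|+G_{il}^2e_{il}^2+e_{il}^4\big).$$
Assumption 2 gives $\sum_{l\ne i}G_{il}^2\le1$ and $\sum_l(\Delta_i\cdot u_l^*)^2\le2|\Delta_i|^2$. The first two terms therefore sum to $O(\max_{i\ne l}|G_{il}|)=o(1)$. The third sums to at most $C\sum_i|\Delta_i|^4$. This proves (16).

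*Step 2: reflections.* Let $s=\lambda_{\min}(S)\le1$. Define the isotropic model
$$F_0(\Delta)=\frac14|N|^2+\frac{|\Delta|^2}{12},\qquad N=s(J^\top\Delta+\Delta^\top J)+\Delta^\top\Delta.$$
Let $r=(s+\sqrt{s^2-2/3})/2$, so that $r(s-r)=1/6$. For unit vectors $v$, put
$$\Delta_v=-(s+r)vv^\top J.$$
At $\Delta_v$, we have $N=(r^2-s^2)J^\top vv^\top J$, and the gradient $(sJ+\Delta_v)N+\Delta_v/6$ vanishes. The common critical value is
$$f_0=\frac{(s^2-r^2)^2}4+\frac{(s+r)^2}{12}.$$
It equals $0.302\ldots$ at $s=1$, so $f_0\ge0.3$ for small $\eta_0$.

By symmetry, it suffices to compute the Hessian at $v=e_1$. In a direction $B$, it is at least
$$\Big(3r^2-s^2+\frac16\Big)B_{11}^2+rs\sum_{k=2}^m(B_{1k}-B_{k1})^2+\frac16\sum_{\text{other entries}}B_{ik}^2.$$
The normal space of the compact manifold $\{\Delta_v\}$ is given by $B_{1k}=-B_{k1}$ for $2\le k\le m$. On that space, the Hessian is at least $|B|^2/6$. The Taylor remainder is at most $C|B|^3$ for $|B|\le1$. Hence, for an absolute $\rho_0>0$ and all normal $B$ with $|B|\le\rho_0$,
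$$F_0(\Delta_v+B)\ge f_0+|B|^2/24.$$

*Step 3: anisotropy.* Put $\Sigma=S-sI\succeq0$ and $R(v)=v^\top\Sigma v$. Expanding the square gives
$$F-F_0\ge\langle\Sigma^{1/2}JN,\Sigma^{1/2}\Delta\rangle.$$
At $\Delta=\Delta_v+B$, we have $JN=-(s^2-r^2)vv^\top J+B'$ with $|B'|\le C|B|$. Also $(s^2-r^2)(s+r)\ge1/2$ for small $\eta_0$. Thus
$$F-F_0\ge\frac{R(v)}2-C\sqrt{R(v)\|\Sigma\|}\,|B|-C\|\Sigma\||B|^2\ge\frac{R(v)}4-C\eta_0|B|^2.$$

Define the continuous function
$$\mathcal E(\Delta)=\min_{|v|=1}\big\{R(v)+|\Delta-\Delta_v|^2\big\}.$$
Apply the last estimate and Step 2 at a point $\Delta_v$ nearest to $\Delta$, for which $B$ is normal. For small $\eta_0$, we obtain
$$F(\Delta)\ge f_0+\mathcal E(\Delta)/48\qquad\text{whenever }\mathcal E(\Delta)\le\rho_0^2.\tag{17}$$
If $v_0$ is a bottom eigenvector of $G$, then $\Sigma\Delta_{v_0}=0$. Hence $\mathcal E(\Delta_{v_0})=0$ and $F(\Delta_{v_0})=f_0$.

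*Step 4: the local minimum.* We have $v^\top Gv-\lambda_{\min}(G)\le3R(v)$. On the compact set $\{\mathcal E\le\rho^2\}$, Assumption 2 therefore gives
$$\Big(\sum_i|\Delta_i|^3\Big)^{1/3}\le\big(1+2\sqrt{3C_1}\big)\rho+o(1).$$
Fix $\rho\le\min\{\rho_0,1/2\}$, independently of $m$, so small that (16) applies on this set with error at most $\rho^2/96+o(1)$. By (17),
$$L\ge f_0+\rho^2/96-o(1)\qquad\text{on }\{\mathcal E=\rho^2\}.$$
In contrast, $\|v_0\|_3=o(1)$, so $L=f_0+o(1)$ at $\Delta_{v_0}$.

For large $m$, a minimizer of $L$ over $\{\mathcal E\le\rho^2\}$ thus lies in the open set $\{\mathcal E<\rho^2\}$. It is a local minimum with $L>0.29$, so its excess risk exceeds $0.09$.

For frozen weights, the rows of $U^*+\Delta_{v_0}$ have squared norms $1+O(v_{0,i}^2)$. Normalizing them changes the matrix by $o(1)$ in Frobenius norm. The same argument then applies within the matrices with unit rows.

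For fixed $m$, these strict inequalities persist under small changes of the teacher. This gives the open neighborhood.

*Step 5: example (a).* Here $v_0=\mathbf 1/\sqrt m$, and the spectral gap is at least $\eta$. If $v_\perp$ is the component of $v$ orthogonal to $v_0$, then
$$\|v\|_3\le m^{-1/6}+|v_\perp|,\qquad\eta|v_\perp|^2\le v^\top Gv-\lambda_{\min}(G).$$
Assumption 2 follows.

*Step 6: example (b).* All limits in this step are in probability. Obtain $U^*$ by normalizing the rows of a standard Gaussian matrix $Y$, and put $\hat G=YY^\top/d$. Gaussian concentration gives $\|G-\hat G\|\to0$ and $\max_{j\ne k}|G_{jk}|\to0$.

The extreme eigenvalues of $\hat G$ converge to $\lambda_\pm=(1\pm\sqrt\alpha)^2$ (Bai & Yin, 1993). This proves the first part of Assumption 2.

The empirical spectrum converges to the Marchenko–Pastur law, whose density is $O(\sqrt{\lambda-\lambda_-})$ at the lower edge (Marchenko & Pastur, 1967). For fixed $\iota>0$, the normalized trace of
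$$\Gamma=\big(\hat G-(\lambda_--\iota)I\big)^{-1}$$
therefore has a limit bounded by a constant $C_\alpha$ that does not depend on $\iota$.

The law of $\Gamma$ is orthogonally invariant. By concentration on the sphere, polarization, and a union bound, the entries of $\Gamma-(\operatorname{tr}\Gamma/m)I$ tend to zero uniformly. For fixed $k$, all $k\times k$ principal submatrices of $\Gamma$ thus have norm at most $C_\alpha+o(1)$.

Let $v'$ keep the $k$ largest coordinates of a unit vector $v$. Cauchy–Schwarz gives
$$|v'|^4=(v'\cdot v)^2\le(v'^\top\Gamma v')(v^\top\Gamma^{-1}v).$$
Consequently,
$$|v'|^2\le(C_\alpha+o(1))\big(v^\top Gv-\lambda_{\min}(G)+\iota+o(1)\big).$$
Finally, $\|v\|_3\le|v'|+k^{-1/6}$. Letting $\iota\to0$ and $k\to\infty$ sufficiently slowly proves the second part of Assumption 2, with $C_1=2C_\alpha$. ∎
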